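\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Err}{Err}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KC}{K_{\mathcal{C}\mathcal{C}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dm}{\,\mathrm{d}\mathsf{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{DPP landmarks sit at a phase transition of implicit regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmarks drawn from a Determinantal Point Process (DPP) regularize the Nystr\"om approximation in expectation, as shown by Fanuel, Schreurs and Suykens. We determine what a \emph{typical} sample achieves on a very regular dataset: equispaced points on a circle, with a Gaussian kernel of any fixed bandwidth. With $k$ landmarks, the least eigenvalue of the kernel submatrix and the Nystr\"om error are both worse than optimal by a factor of exact order $k/\sqrt{\log k}$. The expectation formulae correspond to a factor $k$. Hence, even on this dataset, the guarantees they imply can only be improved by $\sqrt{\log k}$, and there is no concentration about the mean. If subsets are weighted by the $\theta$-th power of their determinant, the loss is $k^{1/\theta}$ for $\theta>1$ and $k^{2/\sqrt\theta-1+o(1)}$ for $\theta<1$, so that the DPP is exactly at a phase transition. The main probabilistic step concerns the characteristic polynomial $p$ of a Haar unitary $k\times k$ matrix: the sum of $|p'|^{-2}$ over the eigenvalues, whose mean is one, has typical order $1/\sqrt{\log k}$.
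\end{abstract}

\section{Introduction}
The Nystr\"om method replaces a positive definite $n\times n$ kernel matrix $K$ by
\[
L(K,\C)=K_{\C}\KC^{-1}K_{\C}^\top ,
\]
where $\C\subseteq[n]$ is a set of landmarks, $K_\C$ contains the corresponding columns and $\KC$ is the corresponding principal submatrix. Good landmarks make $K-L(K,\C)$ small while keeping $\lambda_{\min}(\KC)$ large. Fanuel, Schreurs and Suykens~\cite{FSS} observed that both quantities improve with the \emph{diversity} $\det(\KC)$, and supported this observation by exact formulae for expectations. In practice, only one sample is drawn. This paper gives an example for which the behaviour of that sample can be determined.

\subsection{DPP sampling}
For $\alpha>0$, the process $DPP_L(K/\alpha)$ draws $\C$ with probability proportional to $\det(\KC/\alpha)$. Its expected size is $d=\Tr K(K+\alpha\mathbb I)^{-1}$, and conditioning on $|\C|=k$ gives the $k$-DPP. It is proved in~\cite{FSS}, and also in~\cite{MDK}, that
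\begin{equation}\label{eq:mean}
\E[w_\C^\top\KC^{-1}w_\C]=w^\top(K+\alpha\mathbb I)^{-1}w\quad\text{for all }w\in\mathbb R^n .
\end{equation}
It follows that
\begin{equation}\label{eq:traces}
\E\Tr\KC^{-1}=(n-d)/\alpha\quad\text{and}\quad\E\Tr(K-L(K,\C))=\alpha d .
\end{equation}
By Markov's inequality, each of the bounds
\begin{equation}\label{eq:markov}
\lambda_{\min}(\KC)\ge\delta\alpha/n,\qquad \|K-L(K,\C)\|_2\le\alpha d/\delta
\end{equation}
holds with probability at least $1-\delta$. Two questions arise. Is~\eqref{eq:markov} pessimistic for a smooth kernel on regular data? Does a sample concentrate about~\eqref{eq:mean}, as anticipated in~\cite{FSS}?

Earlier work does not answer these questions. The expected error is well understood in terms of the spectrum~\cite{DKM,LJS}. The known matching lower bounds use matrices built so that every subset is bad~\cite{DRVW,DKM}, and poor tails of volume sampling were shown on a constructed regression problem~\cite{DWH}. The deviation bound in~\cite[Corollary~1]{FSS} grows with $1/\lambda_{\min}(K)$. The higher-order statistics of volume sampling are raised as a question in~\cite[Section~4.2]{Open}.

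\subsection{Equispaced data on a circle}
Throughout, the data are the $n$-th roots of unity on the unit circle $\T\subset\mathbb R^2\simeq\mathbb C$, and the kernel is $\mathsf k(x,y)=\exp(-\|x-y\|_2^2/\sigma^2)$ with $\sigma>0$ fixed. There are no clusters or outliers, and all ridge leverage scores are equal. Equispaced landmarks on the circle were recently studied in~\cite{Sch}.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$. For $|\C|=k$, we measure the losses in regularization and in accuracy by
\[
\Reg(\C)=\frac{(k/n)\lambda_k}{\lambda_{\min}(\KC)},\qquad
\Err(\C)=\frac{\|K-L(K,\C)\|}{\lambda_{k+1}},
\]
where $\|\cdot\|$ is the spectral, Frobenius or nuclear norm. The results are the same for these three norms.

We let $k\to\infty$, and all estimates are uniform in $n\ge k^7$; this exponent is not optimized. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters such as $\sigma$. We write $X\lesssim_PY$ if, for every $\epsilon>0$, there is a constant $c$ such that $\Pr(X>cY)\le\epsilon$ for all large $k$. We write $X\asymp_PY$ if also $Y\lesssim_PX$. A term $o_P(1)$ tends to zero in probability.

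Section~\ref{sec:main} states the results, and all the proofs are in the appendix.

\section{Main results: Typical regularization}\label{sec:main}
The first result compares a DPP sample with the best subset of the same size.

\begin{theorem}[Typical loss of a DPP]\label{thm:dpp}
Every subset of size $k$ has $\Reg\gtrsim1$ and $\Err\ge1$. The data points nearest to the $k$-th roots of unity have $\Reg\asymp\Err\asymp1$. If $\C$ is drawn from the $k$-DPP, then
\[
\Reg(\C)\asymp_P\frac{k}{\sqrt{\log k}}\quad\text{and}\quad\Err(\C)\asymp_P\frac{k}{\sqrt{\log k}} .
\]
\end{theorem}

Since $\lambda_{\max}(\KC)\asymp k$ for every subset, the condition number of $\KC$ exceeds its optimum by the same factor. The worst-case approximation factor $k+1$ of volume sampling~\cite{DRVW} is thus nearly reached by most samples, on a dataset where a constant factor is available. Both questions of the introduction can now be answered.

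\begin{corollary}[Sharpness and absence of concentration]\label{cor:sharp}
Let $\C\sim DPP_L(K/\alpha)$, where $d\to\infty$ and $n\ge d^8$.
\begin{enumerate}
\item[(i)] We have
\[
\frac{\Tr\KC^{-1}}{\E\Tr\KC^{-1}}\lesssim_P\frac1{\sqrt{\log d}},\qquad
\frac{\Tr(K-L(K,\C))}{\E\Tr(K-L(K,\C))}\lesssim_P\frac1{\sqrt{\log d}} .
\]
Also, there are deterministic unit vectors $w\in\{\pm n^{-1/2}\}^n$ such that $\alpha\, w_\C^\top\KC^{-1}w_\C$ tends to $0$ in probability, while its mean tends to $1$.
\item[(ii)] If $\alpha=\lambda_{2m}$ for an integer $m$, then $\Pr(|\C|=2m)\to1/2$. Conditionally on this event,
\[
\lambda_{\min}(\KC)\asymp_P\frac\alpha n\sqrt{\log d},\qquad
\|K-L(K,\C)\|_2\asymp_P\frac{\alpha d}{\sqrt{\log d}} .
\]
\end{enumerate}
\end{corollary}

On this dataset, both bounds in~\eqref{eq:markov} can therefore be improved by $\sqrt{\log d}$, and by no larger factor that is valid for all $\alpha$. It is suggested in~\cite{FSS} that a better Lipschitz estimate might improve the bound on the deviation from~\eqref{eq:mean}. Part~(i) rules out any bound $c/\alpha$ with $c<1$, at any fixed confidence level, whereas Markov's inequality already gives $1/(\alpha\delta)$.

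\subsection{Tuning the diversity}
The experiments of~\cite{FSS} plot the least eigenvalue and the error against the diversity. To compute such curves, we use the annealed determinantal distributions of Belabbas and Wolfe~\cite{BW},
\[
\pi_\theta(\C)\propto\det(\KC)^\theta,\qquad|\C|=k .
\]
The $k$-DPP is $\pi_1$. Uniform sampling is $\pi_0$, and here it coincides with ridge leverage score sampling. Let $\psi$ be the digamma function.

\begin{theorem}[Diversity and regularization]\label{thm:phase}
Fix $\theta>0$ and let $\C\sim\pi_\theta$. Then
\[
\frac1k\log\frac{\max_{|\C'|=k}\det K_{\C'\C'}}{\det\KC}=\psi(1+\theta)-\log\theta+o_P(1).
\]
Both $X=\Reg(\C)$ and $X=\Err(\C)$ satisfy
\begin{equation}\label{eq:phase}
\begin{cases}
X\asymp_Pk^{1/\theta}&\text{if }\theta>1,\\
X\asymp_Pk/\sqrt{\log k}&\text{if }\theta=1,\\
X=k^{2/\sqrt\theta-1+o_P(1)}&\text{if }\theta<1.
\end{cases}
\end{equation}
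Under $\pi_0$, both satisfy $\log X\gtrsim_P\sqrt k$.
\end{theorem}

The function $\psi(1+\theta)-\log\theta$ decreases from $\infty$ to $0$. The theorem thus proves, for this dataset, the trend reported in~\cite{FSS}: more diversity gives both better conditioning and a smaller error. The exponent in~\eqref{eq:phase} is smooth except at the DPP, where its second derivative jumps. The statement for $\pi_0$ is analogous to a result of Tucci and Whiting on random Vandermonde matrices~\cite{TW}.

\subsection{Kernel Ridge Regression}
\paragraph{Preconditioners}
Nystr\"om regression with ridge $\gamma>0$ solves a linear system with matrix $K_\C^\top K_\C+n\gamma\KC$. The preconditioner of~\cite{RCR}, with the inverse leverage score weights motivated in~\cite{FSS} and with $k=d$, is here $(n/k)\KC^2+n\gamma\KC$. Let $\kappa_{\rm pre}$ be the condition number of the preconditioned system.

\begin{corollary}[Preconditioned system]\label{cor:pre}
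Let $k$ be odd and let $\C$ be drawn from the $k$-DPP. Then $\kappa_{\rm pre}\gtrsim_Pk/\sqrt{\log k}$ if $n\gamma\le\lambda_k$, and $\kappa_{\rm pre}\gtrsim_Pk^2/\log k$ if $n\gamma\le\lambda_k/k$. If $k$ divides $n$, equispaced landmarks give $\kappa_{\rm pre}\lesssim1$ for every $\gamma$.
\end{corollary}

\subsection{Reduction to random polynomials}
Let $\mathsf m$ be the uniform probability measure on $\T$. For a set $Z=\{z_1,\dots,z_j\}\subset\T$, let $p_Z(z)=\prod_i(z-z_i)$ and
\begin{align*}
S(Z)&=\sum_i|p_Z'(z_i)|^{-2},& N(Z)&=\int|p_Z|^2\dm,\\
\Delta(Z)&=\prod_{i<l}|z_i-z_l|^2,&\tau(Z)&=\Big|\sum_iz_i\Big| .
\end{align*}
We identify $\C$ with its set of points. Links between Gaussian kernels and polynomial interpolation are known on the line~\cite{Yar}, and for DPPs in the flat limit $\sigma\to\infty$~\cite{BTUA}. We need constants that stay bounded as $k\to\infty$ at fixed $\sigma$.

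\begin{lemma}\label{lem:det}
We have $\det\KC=\omega_k\Delta(\C)F(\C)$, where $\omega_k$ depends only on $k$ and $\sigma$, and $0\le\log F(\C)\lesssim k+\sqrt k\,\tau(\C)$. For fixed $A$ and large $k$, the condition $\tau(\C)\le A\sqrt k$ implies
\[
F(\C)\lesssim1,\quad\Reg(\C)\asymp kS(\C),\quad\Err(\C)\asymp N(\C),\quad\Tr\KC^{-1}\asymp\frac1{\lambda_{\min}(\KC)} .
\]
\end{lemma}

Let $U$ consist of $k$ points on $\T$ with joint density proportional to $\Delta^\theta$. This is the circular $\beta$-ensemble with $\beta=2\theta$. For $\theta=1$, it is the spectrum of a Haar unitary matrix. Let $\hat U$ be obtained by moving each point to the nearest data point.

\begin{lemma}\label{lem:transfer}
Fix $\theta>0$. There are constants $A,c$ such that $\pi_\theta(\tau>A\sqrt k)\le e^{-k}$ and $\pi_\theta(\mathcal B)\le c\Pr(\hat U\in\mathcal B)+o(1)$, uniformly over events $\mathcal B$. The values of $S$, $N$ and $\Delta$ at $\hat U$ and at $U$ agree up to factors $1+o_P(1)$.
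\end{lemma}

\begin{theorem}[Circular ensembles]\label{thm:rmt}
Both $X=kS(U)$ and $X=N(U)$ satisfy~\eqref{eq:phase}.
\end{theorem}

For $N$, this is the freezing transition predicted by Fyodorov and Keating~\cite{FK}. That half of the theorem is due to Lambert~\cite{Lam}, Lambert and Najnudel~\cite{LN}, and Paquette and Zeitouni~\cite{PZ}; see also~\cite{LNPZ}. We only add a barrier estimate of a standard kind. The factor $\sqrt{\log k}$ is the Seneta--Heyde normalization of critical branching random walks~\cite{AS}.

For $S$, the mean at $\theta=1$ equals one, by a computation of Hughes, Keating and O'Connell~\cite{HKO}. To our knowledge, its typical order is new. The proof attaches independent random weights to the points, so that a weighted version of $S$ becomes a product of independent variables. The same product was used by Chhaibi and Najnudel~\cite{CN} to compute the mass of a multiplicative chaos. Removing the weights costs a factor $\sqrt{\log k}$, which we obtain from a single one-dimensional random walk.

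\section{Conclusions}
On equispaced circular data, a DPP regularizes far better than uniform or leverage score sampling, but remains a factor $k/\sqrt{\log k}$ away from the best landmarks. Its expectation formulae are governed by rare samples. Because $\lambda_{k+2}\asymp\lambda_k/k$, two extra landmarks repair the loss in accuracy, but they reduce $\lambda_{\min}(\KC)$ by a further factor $k$. Raising $\theta$ improves both quantities. The example is intrinsically one-dimensional, and we make no claim about data of higher intrinsic dimension.

\appendix
\section{Proofs}
\subsection{From the Gaussian kernel to polynomials}
Put $s=\sigma^{-2}$. For $z,w\in\T$,
\[
\mathsf k(z,w)=\sum_{m\in\mathbb Z}\rho_m(z\bar w)^m,\qquad
\rho_{\pm m}=e^{-2s}\sum_{i\ge0}\frac{s^{2i+m}}{i!\,(i+m)!}\quad(m\ge0).
\]
Hence $\rho_m\asymp s^m/m!$ and $\rho_{m+1}\le s\rho_m/(m+1)$. Since $m!/l!\ge(m/e)^{m-l}$ for $0\le l\le m$,
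\begin{equation}\label{eq:ratio}
\rho_m/\rho_l\le(es/m)^{m-|l|}\qquad(m\ge1,\ |l|\le m).
\end{equation}
The circulant matrix $K$ has eigenvalues $n\sum_{m\equiv j\ (\mathrm{mod}\ n)}\rho_m\asymp n\rho_j$ for $-n/2<j\le n/2$. Therefore
\begin{equation}\label{eq:eig}
\lambda_i\asymp nr_i,\qquad r_i:=\rho_{\lfloor i/2\rfloor}.
\end{equation}
The complex reproducing kernel Hilbert space $\mathcal H$ consists of the series $f=\sum f_mz^m$ with $\|f\|_{\mathcal H}^2=\sum|f_m|^2/\rho_m<\infty$. Let $\mathcal H_Z$ be the span of $\{\mathsf k(\cdot,z):z\in Z\}$, and let $R_Z(x)$ be the squared distance from $\mathsf k(\cdot,x)$ to $\mathcal H_Z$. If $f$ vanishes on $Z$, then $|f(x)|^2\le R_Z(x)\|f\|_{\mathcal H}^2$.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
(i) \emph{Coefficients.} Let $|Z|=j\ge1$. We write $B=B(Z)$ for any bound of the form $\exp(c(1+\tau(Z)/\sqrt j))$, with $c$ depending only on $\sigma$. Define coefficients by
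\[
p_Z(z)=\sum_uc_uz^u,\qquad\prod_i(1-z_it)^{-1}=\sum_{r\ge0}h_rt^r .
\]
Let $q=3es/j$, $y=(4q)^{-1/2}$ and $\langle u\rangle=\min(u,j-u)$. Suppose that $j\ge2$ is large enough that $y\ge2$. On $|t|=1/y$, we have $|\sum_i\log(1-z_it)|\le\tau/y+j/y^2$. Cauchy's estimate and the symmetry $|c_u|=|c_{j-u}|$ give
\begin{equation}\label{eq:coef}
|h_r|\le By^r,\qquad|c_u|\le By^{\langle u\rangle}.
\end{equation}
By~\eqref{eq:ratio}, $\rho_m/\rho_l\le q^{m-|l|}$ whenever $m\ge\max(|l|,\lfloor j/2\rfloor)$. Note that $qy^2=1/4$.

(ii) \emph{A test function and a test vector.} Let $f_Z=z^{-\lfloor j/2\rfloor}p_Z$ and $b_i=z_i^{\lceil j/2\rceil-1}/p_Z'(z_i)$. We claim that
\begin{equation}\label{eq:tests}
\|f_Z\|_{\mathcal H}^2\le B/r_{j+1},\qquad b^*K_{ZZ}b\le Br_j .
\end{equation}
The first bound holds because $r_{j+1}\|f_Z\|_{\mathcal H}^2\le\sum_uq^{\langle u\rangle}|c_u|^2$. For the second, expand
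\begin{equation}\label{eq:pf}
\frac1{p_Z(z)}=\sum_i\frac1{p_Z'(z_i)(z-z_i)}
\end{equation}
at $\infty$ and at $0$. This shows that $|\sum_iz_i^u/p_Z'(z_i)|$ equals $|h_{u-j+1}|$ for $u\ge j-1$, equals $|h_{-u-1}|$ for $u\le-1$, and vanishes otherwise. Thus
\[
b^*K_{ZZ}b=\sum_m\rho_m\Big|\sum_ib_iz_i^m\Big|^2
=\sum_{r\ge0}(\rho_{\lfloor j/2\rfloor+r}+\rho_{\lceil j/2\rceil+r})|h_r|^2\le2r_j\sum_rq^r|h_r|^2 .
\]
For the finitely many small $j$ excluded in (i), \eqref{eq:tests} follows from $|c_u|\le2^j$, $|h_r|\le2^{j+r}$ and the factorial decay of $\rho_m$.

For $x\notin Z$, use the function $f_Z$, and the vector $b$ of $Z\cup\{x\}$ rescaled to have entry $1$ at $x$. We obtain
\begin{equation}\label{eq:power}
B(Z)^{-1}r_{j+1}|p_Z(x)|^2\le R_Z(x)\le B(Z\cup\{x\})\,r_{j+1}|p_Z(x)|^2 .
\end{equation}
The upper bound also holds for $Z=\emptyset$.

(iii) \emph{Least eigenvalue and error.} If $\tau(\C)\le A\sqrt k$, then $B\lesssim1$ for $\C$ and for every set obtained by adding or removing one point. The vector $b$ gives $\lambda_{\min}(\KC)\lesssim r_k/S$, whereas
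\[
1/\lambda_{\min}(\KC)\le\Tr\KC^{-1}=\sum_i1/R_{\C\setminus\{z_i\}}(z_i)\lesssim S/r_k .
\]
Since $n>k$, the sum of $|p_\C|^2$ over the data is $nN$. So~\eqref{eq:power} gives $\Tr(K-L(K,\C))\lesssim nr_{k+1}N$. The matrix $K-L(K,\C)$ is the Gram matrix of the projections of the functions $\mathsf k(\cdot,x)$ onto $\mathcal H_\C^\perp$, and this space contains $f_\C$. Hence its spectral norm is at least $nN/\|f_\C\|_{\mathcal H}^2\gtrsim nr_{k+1}N$. Now use~\eqref{eq:eig}.

(iv) \emph{Determinant.} Let $a=-\lfloor k/2\rfloor$, $\mathcal A=\{a,\dots,a+k-1\}$ and $\mathbf z_m=(z_i^m)_{i\le k}$. Then $\KC\succeq G:=\sum_{m\in\mathcal A}\rho_m\mathbf z_m\mathbf z_m^*$. Vandermonde's formula gives $\det G=\omega_k\Delta$ with $\omega_k=r_1\cdots r_k$, so $F\ge1$.

Delete the points of $\C$ one at a time, each time choosing a point whose real inner product with the current sum is nonnegative. Each deletion increases $\tau^2$ by at most one. The intermediate sets $Z_j$ therefore satisfy $\tau(Z_j)\le\tau(\C)+\sqrt k$. Writing $\det\KC$ as the product of the successive squared distances $R$ and using~\eqref{eq:power}, we get
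\[
\log F\le\sum_{j\le k}\log B(Z_j)\lesssim k+\sqrt k\,\tau(\C).
\]

Finally, let $\tau(\C)\le A\sqrt k$ and write $\mathbf z_m=\sum_{l\in\mathcal A}t_{ml}\mathbf z_l$. Then
\[
\log F\le\Tr G^{-1}(\KC-G)=\sum_{m\notin\mathcal A}\sum_{l\in\mathcal A}\frac{\rho_m}{\rho_l}|t_{ml}|^2 .
\]
For $m=a+k+r$ with $r\ge0$, and $l=a+u$, the number $t_{ml}$ is the coefficient of $z^u$ in the remainder of $z^{k+r}$ modulo $p_\C$. This remainder is $z^{k+r}-p_\C(z)\sum_{i\le r}h_iz^{r-i}$. By~\eqref{eq:coef}, $|t_{ml}|\lesssim(r+1)y^{r+\langle u\rangle}$. Since $2a\ge-k$, we have $m-|l|\ge r+\langle u\rangle$. These terms thus sum to at most a constant times $\sum_{r,u}(r+1)^24^{-r-\langle u\rangle}\lesssim1$. The terms with $m<a$ are treated by complex conjugation, which replaces $a$ by $1-\lceil k/2\rceil\ge-k/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
(i) \emph{Rounding.} Let $\pi^0$ be the law proportional to $\Delta^\theta$ on $k$-tuples of data points. Under $\pi^0$, as under the law of $U$, one point given the others has weight $|f|^{2\theta}$ for a polynomial $f$ of degree $k-1$. By Bernstein's inequality, $|f|\ge\frac12\max_\T|f|$ on some arc of length $1/k$. An arc of length $\epsilon\ge1/n$ thus has conditional probability $O(k\epsilon)$. By a union bound, all pairwise distances are at least $k^{-4}$ with probability $1-O(1/k)$, both under $\pi^0$ and for $\hat U$.

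Take any tuple with this separation and move each point by at most $\pi/n$. Each distance changes by a factor $1+O(k^{-3})$, so $\Delta$ and $S$ change by factors $1+O(1/k)$. The same holds for $N$. Indeed, $|p(x)|$ changes by a factor $1+O(k^{-2})$ at distance at least $k^{-4}$ from the points. The remaining set has measure $O(k^{-3})$, and $\max_\T|p|^2\le(k+1)N$. Comparing $\Delta^\theta$ with its integral over each rounding cell shows that $\pi^0$ is within $O(1/k)$ of the law of $\hat U$ in total variation. It also shows that the average of $\Delta^\theta$ over data tuples is $1+O(1/k)$ times Dyson's integral
\begin{equation}\label{eq:dyson}
\int\Delta^\theta\dm^{\otimes k}=\frac{\Gamma(1+\theta k)}{\Gamma(1+\theta)^k}\ge k^{\theta k}e^{-O(k)} .
\end{equation}

(ii) \emph{The factor $F$.} Let $r=1-1/k$. Since $r|z-w|^2\le|1-rz\bar w|^2$ on $\T$,
\[
\Delta\le r^{-k(k-1)/2}(1-r)^{-k}\exp\Big(-\sum_{m\ge1}\frac{r^m}m\Big|\sum_iz_i^m\Big|^2\Big)\le k^ke^{(k-\tau^2)/2}.
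\]
By Lemma~\ref{lem:det}, for any $c_1$ there is therefore an $A$ such that
\begin{equation}\label{eq:far}
\Delta F\le k^ke^{-c_1k}\quad\text{whenever }\tau>A\sqrt k .
\end{equation}
Since $F\ge1$, we have $\pi_\theta(\mathcal B)\le\E_{\pi^0}[F^\theta1_{\mathcal B}]$. For large $c_1$, \eqref{eq:dyson} and~\eqref{eq:far} bound the contribution of $\{\tau>A\sqrt k\}$ by $e^{-k}$. On its complement, $F\lesssim1$.
\end{proof}

\subsection{Two random walk estimates}
Estimates of the following kind are classical for identically distributed steps~\cite{Koz}. We prove the version that we need. Write $x^\pm=\max(\pm x,0)$.

\begin{lemma}\label{lem:walk}
Let the pairs $(\eta_t,J_t)$, $1\le t\le\ell$, be nondecreasing functions of disjoint groups of independent real random variables. Assume that $J_t>0$, $\E\eta_t=0$, $\E\eta_t^2\gtrsim1$ and $\E[e^{4|\eta_t|}+J_t^4+J_t^{-4}]\lesssim1$. Put $M_0=0$, $M_t=\eta_1+\dots+\eta_t$ and $I_t=\sum_{i=1}^te^{M_{i-1}}J_i$. Then, uniformly in $A\ge0$,
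\[
\Pr\big(\max_{t\le\ell}M_t\le A\big)\lesssim(1+A)/\sqrt\ell\quad\text{and}\quad\E[1/I_\ell]\lesssim1/\sqrt\ell .
\]
\end{lemma}

\begin{proof}
The second and fourth moments give $\E M_\ell^-=\frac12\E|M_\ell|\gtrsim\sqrt\ell$. Let $H$ be either $1\{\max_tM_t\le A\}$ or $1/I_\ell$. Both $H$ and $M_\ell^-$ are nonincreasing in the underlying variables. Harris's inequality gives $\E H\cdot\E M_\ell^-\le\E[HM_\ell^-]$, so it suffices to bound the right-hand side.

(i) Let $t_*$ be the first time at which $M_t>A$. The moment assumptions provide constants $R,c>0$ with $\E e^{\min(\eta_t,R)}\ge1+c$. The bounded function $f(x)=e^{\min(x-A,R)}$ then satisfies $\E f(x+\eta_t)\ge(1+c)f(x)$ for $x\le A$. Summing its increments along the stopped walk gives $\sum_{t<\ell}\E[e^{M_t-A};t_*>t]\lesssim1$. Hence
\[
\E[M_{t_*}-A;t_*\le\ell]\le\sum_{t<\ell}\E[e^{M_{t+1}-A};t_*>t]\lesssim1 .
\]
By optional stopping, $\E[M_\ell^-;t_*>\ell]\le\E[A-M_\ell;t_*>\ell]\lesssim1+A$.

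(ii) Let $x_t=e^{M_t}/I_t$ and $u_t=\min(x_t,1)/I_t$. For $t\ge2$, put $\delta_t=1/I_{t-1}-1/I_t$. From $I_t=I_{t-1}(1+x_{t-1}J_t)$, we get
\[
\frac{u_{t-1}J_t}{1+J_t}\le\delta_t\le u_{t-1}\max(1,J_t),\qquad
\frac{x_t}{I_t}\le u_{t-1}e^{\eta_t}\max(1,J_t^{-1}).
\]
Since $\sum_t\delta_t\le1/J_1$, independence gives $\sum_{t<\ell}\E u_t\lesssim1$, and then $\sum_{t\le\ell}\E[x_t/I_t]\lesssim1$. Summation by parts and $\E[\eta_t/I_{t-1}]=0$ yield
\[
\E[-M_\ell/I_\ell]=\E[-\eta_1/J_1]+\sum_{t\ge2}\E\big[(\log I_{t-1}+\log x_{t-1}+\eta_t)\delta_t\big].
\]
Each of the three sums is bounded above by a constant. Indeed, $\sum_t\delta_t\log I_{t-1}\le\int_1^\infty x^{-2}\log x\,\mathrm dx$, while $\delta_t\log x_{t-1}\le x_{t-1}/I_{t-1}$ and $\eta_t\delta_t\le u_{t-1}|\eta_t|\max(1,J_t)$. Finally, $M_\ell^+/I_\ell\le1+x_\ell/I_\ell$ has bounded mean. Thus $\E[M_\ell^-/I_\ell]\lesssim1$.
\end{proof}

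\subsection{Circular ensembles}
Write $U=\{z_1,\dots,z_k\}$, $p=p_U$ and $a_j=|p'(z_j)|^{-2}$. The monic orthogonal polynomials of a probability measure $\mu=\sum_j\mu_j\delta_{z_j}$ satisfy the Szeg\H{o} recursion~\cite{Simon}
\begin{equation}\label{eq:szego}
\Phi_0=1,\qquad\Phi_{i+1}=z\Phi_i-\bar v_i\Phi_i^*,\qquad\Phi_i^*(z)=z^i\overline{\Phi_i(1/\bar z)} .
\end{equation}
Moreover, $\Phi_k=p$ and $\|\Phi_i\|_{L^2(\mu)}^2=\prod_{l<i}(1-|v_l|^2)$. We use the following known results. Theorem numbers refer to arXiv versions.

\begin{enumerate}
\item[(K1)] \cite[Proposition~4.2]{KN}. Let $(\mu_j)$ be Dirichlet$(\theta,\dots,\theta)$, independent of $U$. Then $v_0,\dots,v_{k-1}$ are independent and rotation invariant, $|v_{k-1}|=1$, and $|v_i|^2\sim{\rm Beta}(1,\theta(k-1-i))$ for $i\le k-2$.
\item[(K2)] \cite{KS}. For fixed $u>-1$,
\[
\E|p(1)|^u=\prod_{i=0}^{k-1}\frac{\Gamma(1+\theta i)\Gamma(1+\theta i+u)}{\Gamma(1+\theta i+u/2)^2}\asymp k^{u^2/(4\theta)} .
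\]
\item[(K3)] \cite[Theorem~1]{LN}. If $\theta>1$, then $N/\E N$ converges in law to a variable in $(0,\infty)$.
\item[(K4)] \cite[Sections~1.4 and~3]{Lam}. If $\theta<1$, then $N=k^{2/\sqrt\theta-1+o_P(1)}$. For real $u$ with $|u|<2\sqrt\theta$, and $\varrho=1-(\log k)^6/k$, we have $\int|p(\varrho z)|^u\dm=k^{u^2/(4\theta)+o_P(1)}$.
\item[(K5)] \cite[(1.7), Theorems~1.1 and~1.6]{PZ}. Let $\theta=1$. Generate $\Psi_i$ by~\eqref{eq:szego} from independent rotation invariant coefficients $w_i$ with $|w_i|^2\sim{\rm Beta}(1,i+1)$. On $\T$, $|p|$ has the law of $|\Psi_{k-1}^*-\chi z\Psi_{k-1}|$, with $\chi$ independent and uniform on $\T$. Put $X_i=\log(i^2/|\Psi_i|^2)$. Along powers of two, $i^{-1}\int|\Psi_i|^2X_i^+\dm$ converges almost surely to a limit in $(0,\infty)$. For every $\epsilon>0$, there is a $c$ such that the contribution of $\{X_i>c\sqrt{\log i}\}$ to this quantity exceeds $\epsilon$ with probability less than $\epsilon$, for all large $i$.
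\end{enumerate}
In (K5), positivity comes from Theorem~1.1 of~\cite{PZ}, where the logarithm of the limit is a summand of a finite random variable.

\begin{proof}[Proof of Theorem~\ref{thm:rmt}]
For $\theta\ne1$, the claims about $N$ follow from (K2)--(K4). Take weights $\mu_j$ as in (K1).

(i) \emph{An exact identity.} By Lagrange interpolation, a polynomial $f$ of degree at most $k-1$ has coefficient $1$ at $z^{k-1}$ exactly when $\sum_jf(z_j)/p'(z_j)=1$. Under this constraint, $\Phi_{k-1}$ minimizes $\sum_j\mu_j|f(z_j)|^2$. Let $\varphi_i=\Phi_i/\|\Phi_i\|_{L^2(\mu)}$. The Cauchy--Schwarz inequality and its equality case give
\begin{equation}\label{eq:T}
T:=\sum_j\frac{a_j}{\mu_j}=\prod_{i=0}^{k-2}\frac1{1-|v_i|^2},\qquad
\nu_j:=\frac{a_j}{\mu_jT}=\mu_j|\varphi_{k-1}(z_j)|^2 .
\end{equation}
By (K1), $\log T$ is a sum of independent exponential variables with means $1/(\theta m)$, $1\le m<k$. Its variance is bounded, so $T\asymp_Pk^{1/\theta}$.

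(ii) \emph{The sum $S$ for $\theta>1$.} We have $\E[T\mid U]=S(\theta k-1)/(\theta-1)$, so $T\lesssim_PkS$. Conversely, $S^2\le T\sum_ja_j\mu_j$ and $\E[\sum_ja_j\mu_j\mid U]=S/k$, so $kS\lesssim_PT$.

(iii) \emph{The sum $S$ for $\theta<1$.} Let $t=\sqrt\theta$, and let $\tilde p$ be the polynomial of the ensemble with $k-1$ points. Since $2\theta-2t\ge-1/2$, (K2) gives
\[
\E\sum_ja_j^t=k\,\frac{\E|\tilde p(1)|^{2\theta-2t}}{\E|\tilde p(1)|^{2\theta}}\asymp k^{2-2t}.
\]
As $S\le(\sum_ja_j^t)^{1/t}$, we obtain $kS\lesssim_Pk^{2/t-1}$.

For the lower bound, take $0<u'<u<2t$ and compare (K4) at $-u$ and at $-u'$. This gives $\min_{|z|=\varrho}|p|\le k^{-(u+u')/(4\theta)+o_P(1)}$. Fix $0<c<1/t$. Since $|p(0)|=1$, with probability tending to one there is a point $z$ with $|z|\le\varrho$ and $|p(z)|=k^{-c}$. Also, $\max_\T|p|^2\le(k+1)N\le k^{O(1)}$ with probability tending to one. The function $h=\log\max_\T|p|-\log|p|$ is nonnegative and harmonic in the disc. By Harnack's inequality, $|p'(z)/p(z)|=|\nabla h(z)|\le2h(z)/(1-|z|^2)\lesssim k\log k$. Hence
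\[
\sum_j\frac1{|z-z_j|^2}=\frac{k-2\operatorname{Re}(zp'(z)/p(z))}{1-|z|^2}\lesssim k^2\log k .
\]
By~\eqref{eq:pf} and Cauchy--Schwarz, $k^{2c}\lesssim Sk^2\log k$. Now let $c\uparrow1/t$.

(iv) \emph{A one-dimensional formula.} From now on, $\theta=1$. Put $Q(z)=\sum_{i<k}|\varphi_i(z)|^2$. The matrix $(\sqrt{\mu_j}\varphi_i(z_j))$ is unitary, so $\mu_j=1/Q(z_j)$. The function $W_i=z\Phi_i/\Phi_i^*$ is a Blaschke product of degree $i+1$, and~\eqref{eq:szego} gives $W_{i+1}=z(W_i-\bar v_i)/(1-v_iW_i)$. On $\T$, it follows that
\[
|\varphi_{i+1}|^2=\xi_i|\varphi_i|^2,\qquad|W_{i+1}'|=1+\frac{|W_i'|}{\xi_i},\qquad\xi_i:=\frac{|1-v_iW_i|^2}{1-|v_i|^2}.
\]
By induction, $|W_{k-1}'|\,|\varphi_{k-1}|^2=Q$. Together with~\eqref{eq:T}, this gives $\nu_j=1/|W_{k-1}'(z_j)|$. The points $z_j$ are the solutions of $W_{k-1}(z)=\bar v_{k-1}$, and $v_{k-1}$ is uniform on $\T$ and independent of $W_{k-1}$ and $Q$. Integrating over $v_{k-1}$, changing variables and using rotation invariance, we find for every measurable $g\ge0$ that
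\begin{equation}\label{eq:key}
\E\sum_j\nu_j\,g(\mu_j)=\E\int g(1/Q)\dm=\E\,g(1/Q(1)).
\end{equation}

The variables $v_iW_i(1)$ are independent, with the same laws as the $v_i$. Put $m=k-1-i$, so that $v=v_iW_i(1)$ has density proportional to $(1-|v|^2)^{m-1}$. In the coordinates $(1+v)/(1-v)=x+\mathrm iy$, this density is proportional to $x^{m-1}((1+x)^2+y^2)^{-m-1}$. Hence $x=1/\xi_i(1)$ has density proportional to $x^{m-1}(1+x)^{-2m-1}$. In other words, $\xi_i(1)$ is distributed as the ratio of two independent Gamma variables with shapes $m+1$ and $m$.

Thus $\log\xi_i(1)=1/m+\zeta_m$, where the $\zeta_m$ are independent and centered. They satisfy $\E\zeta_m^2=\psi'(m)+\psi'(m+1)\asymp1/m$, and $\E e^{\pm4\zeta_m}\le e^{O(1/m)}$ for $m\ge8$. With $Y_m=\zeta_m+\dots+\zeta_{k-1}$ and $Y_k=0$, we obtain
\begin{equation}\label{eq:Q}
Q(1)\asymp k\sum_{m=1}^k\frac{e^{Y_m}}m .
\end{equation}

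(v) \emph{Upper bound on $S$.} Let $m_t=\lceil k2^{-t}\rceil$ and $\ell=\lfloor\log_2(k/16)\rfloor$. Apply Lemma~\ref{lem:walk} to
\[
\eta_t=Y_{m_t}-Y_{m_{t-1}},\qquad J_t=\sum_{m_t<m\le m_{t-1}}\frac{\exp(Y_m-Y_{m_{t-1}})}m .
\]
The weights $1/m$ in each block have a sum of order one, so Jensen's inequality bounds $\E J_t^{\pm4}$. By~\eqref{eq:Q}, $Q(1)\gtrsim kI_\ell$. Taking $g(x)=x$ in~\eqref{eq:key} gives
\[
\E[S/T]=\E[1/Q(1)]\lesssim\frac1{k\sqrt{\log k}} .
\]
Since $T\asymp_Pk$, we conclude that $S\lesssim_P1/\sqrt{\log k}$.

(vi) \emph{Lower bound on $S$.} Fix $x\ge1$ and let $\epsilon=k^{-1}e^{-x\sqrt{\log k}}$. By~\eqref{eq:key}, \eqref{eq:Q} and Kolmogorov's maximal inequality, for large $k$,
\[
\E\sum_j\nu_j1\{\mu_j<\epsilon\}\le\Pr\Big(\max_mY_m>\tfrac x2\sqrt{\log k}\Big)\lesssim x^{-2}.
\]
Since $\sum_j\nu_j=1$, with probability $1-O(x^{-2})$ we have $T\le2T'$, where $T'=\sum_j(a_j/\mu_j)1\{\mu_j\ge\epsilon\}$. Each $\mu_j$ is independent of $U$ and has density at most $k$. Therefore
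\[
\E[T'\mid U]\le S\Big(k+k\int_\epsilon^{1/k}\frac{\mathrm du}u\Big)=kS\big(1+x\sqrt{\log k}\big).
\]
Taking $x$ large and using Markov's inequality gives $T\lesssim_PkS\sqrt{\log k}$. Hence $S\gtrsim_P1/\sqrt{\log k}$.

(vii) \emph{The integral $N$.} In the notation of (K5), let $H_i(z)=2|\Psi_i(z)|^2/(i+2)$. By~\eqref{eq:szego} and $\E|w_i|^2=1/(i+2)$, this is a martingale of mean one for each $z\in\T$. So is $V_i=\int H_i\dm$. Expanding the square in (K5) gives $N=(k+1)V_{k-1}(1-\operatorname{Re}(\chi c))$, where $|c|\le1$ and $c$ is independent of $\chi$. Hence $N\asymp_PkV_{k-1}$.

By (K5), $V_i\gtrsim_P1/\sqrt{\log i}$ along powers of two. Choose such an $i$ in $[k,2k)$. Then $\E[V_i/V_{k-1}]=1$, so $V_{k-1}\gtrsim_P1/\sqrt{\log k}$.

For the upper bound, the event $\mathcal G=\{\sup_iV_i\le1/\delta\}$ has probability at least $1-\delta$. On $\mathcal G$, we have $H_i(z)\le(i+1)V_i\le(i+1)/\delta$ for all $i$ and $z$, because $\Psi_i$ has degree $i$. By rotation invariance,
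\[
\E[V_{k-1};\mathcal G]\le\widetilde{\Pr}\Big(\log\frac{H_i(1)}{i+1}\le\log\frac1\delta\ \text{ for all }i<k\Big),
\]
where $\widetilde{\Pr}$ has density $H_{k-1}(1)$. Under the original law, the successive ratios of $|\Psi_i(1)|^2$ are independent and distributed as $|1-w_i|^2$, with
\[
\E|1-w_i|^{2u}=\Gamma(i+2)\Gamma(i+2+2u)/\Gamma(i+2+u)^2 .
\]
Under $\widetilde{\Pr}$, they remain independent. Differentiating at $u=1$ shows that their logarithms have mean $2/(i+3)$ and variance of order $1/i$. For $i\ge16$, their centered exponential moments of order $\pm4$ are $e^{O(1/i)}$. Thus $\log(H_i(1)/(i+1))$ is a centered walk plus a bounded deterministic term. Condition on its value at $i=16$, which is integrable, and apply Lemma~\ref{lem:walk} at dyadic times, with $J_t=1$. This gives $\E[V_{k-1};\mathcal G]\lesssim(1+\log(1/\delta))/\sqrt{\log k}$, and so $V_{k-1}\lesssim_P1/\sqrt{\log k}$.
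\end{proof}

\subsection{Consequences for landmarks}
\begin{proof}[Proof of Theorems~\ref{thm:dpp} and~\ref{thm:phase}]
Lemmas~\ref{lem:det} and~\ref{lem:transfer} carry Theorem~\ref{thm:rmt} over to $\pi_\theta$. This proves~\eqref{eq:phase}.

(i) \emph{Optimal subsets.} Since $L(K,\C)$ has rank $k$, we have $\Err\ge1$. Choose a unit vector $b\in\mathbb C^k$ orthogonal to $\mathbf z_m$ for the at most $k-1$ frequencies with $|m|<\lfloor k/2\rfloor$. Then $b^*\KC b\le k\sum_{|m|\ge\lfloor k/2\rfloor}\rho_m\lesssim kr_k$, so $\Reg\gtrsim1$. The $k$-th roots of unity have $p=z^k-1$, and hence $S=1/k$, $N=2$ and $\Delta=k^k$. Rounding changes these values by factors $1+o(1)$ and leaves $\tau=o(1)$. Lemma~\ref{lem:det} gives $\Reg\asymp\Err\asymp1$.

(ii) \emph{Diversity.} Hadamard's inequality gives $\Delta\le k^k$. Together with Lemma~\ref{lem:det}, \eqref{eq:far} and (i), this shows that the maximal determinant is of order $\omega_kk^k$. Differentiating the logarithm of~\eqref{eq:dyson} twice in $\theta$ shows that $\log\Delta(U)$ has mean $k\log k+k(\log\theta-\psi(1+\theta))+O(1)$ and variance $O(k)$. Lemmas~\ref{lem:det} and~\ref{lem:transfer} give the claim.

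(iii) \emph{Uniform sampling.} A uniform subset can be coupled to equal $k$ independent draws with probability $1-o(1)$. So $\tau\asymp_P\sqrt k$ by the central limit theorem, and Lemma~\ref{lem:det} applies. On the circle of radius $r\le1$, the function $\log|p_\C|^2$ has mean zero and a first Fourier coefficient of modulus $r\tau$. Its maximum is thus at least $r\tau$, and its infimum is at most $-r\tau$. With $r=1$, we get $N\ge e^\tau/(k+1)$. With $r=1/2$ and~\eqref{eq:pf}, we get $4kS\ge e^{\tau/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The size $k=|\C|$ is distributed as a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\alpha)$. In particular, $k/d=1+o_P(1)$. If $\lambda_k<\delta\alpha$, then some variable with $\lambda_i<\delta\alpha$ equals one. By~\eqref{eq:eig}, this has probability at most $\sum_{\lambda_i<\delta\alpha}\lambda_i/\alpha\lesssim\delta$. Similarly, $\Pr(\lambda_{k+1}>\alpha/\delta)\le\sum_{\lambda_i>\alpha/\delta}\alpha/\lambda_i\lesssim\delta$. Conditioning on $k$, the trace bounds in (i) follow from Theorem~\ref{thm:dpp}, Lemmas~\ref{lem:det} and~\ref{lem:transfer}, and~\eqref{eq:traces}.

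Let $w$ be uniform on $\{\pm n^{-1/2}\}^n$ and independent of $\C$. Given $\C$, the mean of $\alpha w_\C^\top\KC^{-1}w_\C$ is $(\alpha/n)\Tr\KC^{-1}=o_P(1)$. The nonnegative variable $1-\alpha w^\top(K+\alpha\mathbb I)^{-1}w$ has mean $d/n\to0$. By Fubini's theorem and~\eqref{eq:mean}, all but a vanishing fraction of the vectors $w$ have the required property.

For (ii), $d\to\infty$ forces $m\to\infty$. Then $\lambda_{2m}=\lambda_{2m+1}=\alpha$, while $\lambda_{2m-1}\asymp m\alpha$ and $\lambda_{2m+2}\asymp\alpha/m$. With probability $1-O(1/m)$, the size is $2m-1$ plus the sum of two fair Bernoulli variables. Apply Theorem~\ref{thm:dpp} with $k=2m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pre}]
The number $\kappa_{\rm pre}$ is the ratio of the extreme values, over nonzero $f\in\mathcal H_\C$, of
\[
\mathcal Q(f)=\frac{n^{-1}\sum_x|f(x)|^2+\gamma\|f\|_{\mathcal H}^2}{k^{-1}\sum_j|f(z_j)|^2+\gamma\|f\|_{\mathcal H}^2},
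\]
where $x$ runs over the data and $z_j$ over the landmarks. The function $\sum_j\mathsf k(\cdot,z_j)$ takes values in $[ke^{-4s},k]$, so $\min\mathcal Q\lesssim1$.

By Lemma~\ref{lem:transfer}, we may assume that $\tau(\C)\le A\sqrt k$. Let $a_j=|p_\C'(z_j)|^{-2}$ and
\[
g(z)=\sum_ja_jz_jf_{\C\setminus\{z_j\}}(z)=z^{-(k-1)/2}p_\C(z)\sum_j\frac{a_jz_j}{z-z_j}.
\]
Then $|g(z_j)|^2=a_j$, and~\eqref{eq:tests} gives $\|g\|_{\mathcal H}^2\lesssim S^2/r_k$. Since $\operatorname{Re}(z_j/(z-z_j))=-1/2$ on $\T$, we have $|g|\ge S|p_\C|/2$ there.

Let $f$ be the orthogonal projection of $g$ onto $\mathcal H_\C$. Then $g-f$ vanishes on $\C$, so~\eqref{eq:power} gives $|g-f|^2\lesssim(r_{k+1}/r_k)S^2|p_\C|^2$. For odd $k$, we have $r_{k+1}/r_k\lesssim1/k$. Hence $|f|\ge S|p_\C|/4$ for large $k$, and
\[
\kappa_{\rm pre}\gtrsim\mathcal Q(f)\gtrsim\frac{S^2N}{S/k+\gamma S^2/r_k}\asymp\Err(\C)\min\Big\{\Reg(\C),\frac{\lambda_k}{n\gamma}\Big\}.
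\]
Theorem~\ref{thm:dpp} gives both lower bounds.

For the $k$-th roots of unity with $k$ dividing $n$, both matrices are circulant. Their eigenvectors correspond to the functions $f=\sum_{m\equiv j\ (\mathrm{mod}\ k)}\rho_mz^m$. Such a function attains its maximal modulus $\sum\rho_m$ at every landmark. Its mean square over the data is at least $\sum\rho_m^2\gtrsim(\sum\rho_m)^2$, where the sums run over the residue class. So $\mathcal Q(f)\asymp1$.
\end{proof}

\end{document}
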